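# A Dirichlet process limit for a Monte Carlo algorithm for solving Fredholm equations of the first kind

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the EM algorithm for Fredholm equations of the first kind when its integral is evaluated with $N$ fresh draws at every iteration. One draw gives Bayes' rule, and infinitely many give the deterministic algorithm. We ask what is computed in between, if $N$ is held fixed and the algorithm is left running. For an identifiable kernel which is a small perturbation of a background density, the answer is a Dirichlet process: as the perturbation vanishes, the long-run distribution of the iterates converges to a Dirichlet process with total mass $2(N-1)$. For a fixed kernel, we find the exact constant in the long-run error, which is of order $1/N$. For exponential family kernels on a bounded interval, we show that the iterates concentrate on a bounded number of points.

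## 1 Introduction

Many problems in statistics and imaging ask for a probability measure $P$ on $\Theta$ such that
$$f(x)=\int_\Theta k(x,\theta)\,dP(\theta),\tag{1}$$
where $f$ and $k(\cdot,\theta)$ are given densities on $\mathbb X\subset\mathbb R$. Write $f_P$ for the right-hand side. A standard method is the EM, or Richardson–Lucy, iteration
$$dP_m(\theta)=dP_{m-1}(\theta)\int_{\mathbb X}\frac{k(x,\theta)}{f_{P_{m-1}}(x)}\,f(x)\,dx;\tag{2}$$
see Vardi and Lee (1993). Chae et al. (2017) interpret (2) as a Bayes update averaged over an observation from $f$. In their first passage time example they compute this average by Monte Carlo, though their convergence theory concerns the exact integral.

If one Monte Carlo sample is reused throughout, the result is the EM algorithm for the nonparametric maximum likelihood estimator (Laird, 1978). If the sample is renewed at each step, the result is a Markov chain of probability measures. Our question is what this chain does in the long run.

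Existing statistical work addresses other regimes. Crucinio et al. (2023) bound the error of a smoothed particle version of (2) after a given number of iterations. Kayaalp et al. (2022) study repeated averaging of posteriors over finitely many hypotheses, one of which is true. Bervoets et al. (2025) discuss non-convergence of a related constant-weight recursion under misspecification.

The closest results come from population genetics, where the chain is a version of the model of Levene (1953) with $N$ random environments. With finitely many types, diffusion models of this kind have Dirichlet stationary densities; see Gillespie (1977), Turelli (1981), Seno and Shiga (1984), and Corollary 3.8 of Hofbauer and Imhof (2009). Gillespie also obtained the Ewens sampling formula by letting the number of exchangeable types grow. So the appearance of a Dirichlet law for finite $\Theta$ is not new.

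Those arguments solve a forward equation on a simplex, and they do not extend to a continuum. There, every finite subset of $\Theta$ carries stationary laws of its own, and one must determine which law is selected. Moreover, iterates started from a density always have a density, whereas the law they select turns out to be carried by discrete measures. We identify this law for any compact $\Theta$, without symmetry assumptions, and with the number of iterations sent to infinity before any other limit is taken.

Section 2 sets up the algorithm, and Section 3 gives an inequality satisfied by all its long-run distributions. The main result, the Dirichlet process limit, is in Section 4. Section 5 gives the exact asymptotic accuracy for a fixed kernel and large $N$. Section 6 treats exponential families with both the kernel and $N$ fixed, and Section 7 concludes.

## 2 The algorithm

Let $\Theta$ be a compact metric space and $\mathscr P$ its set of probability measures, with the weak topology. Given $P\in\mathscr P$, draw $X_1,\dots,X_N$ independently from $f$ and set
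$$dP'=r_P\,dP,\qquad r_P(\theta)=\frac1N\sum_{i=1}^N\frac{k(X_i,\theta)}{f_P(X_i)}.\tag{3}$$
Thus $P'$ is the average of $N$ posteriors, each based on one observation. Repeating (3) with independent samples, from a $P_0$ with full support, defines $(P_m)$ from now on. For $N=1$ this is ordinary Bayesian updating, which concentrates on the values of $\theta$ whose kernel is closest to $f$ (Berk, 1966).

Throughout, $k$ is positive and jointly measurable, and $\theta\mapsto k(\cdot,\theta)$ is continuous into $L_1(\mathbb X)$. We also assume that there is a function $R$ with
$$k(x,\theta)\le R(x)\,k(x,\theta')\ \text{ for all }x,\theta,\theta',\qquad \int R^qf\,dx<\infty\ \text{ for all }q\ge1.\tag{4}$$
For example, normal location mixtures over a compact interval satisfy these conditions.

Write $P(\phi)=\int\phi\,dP$. By a *polynomial* we mean a linear combination of products $P(\phi_1)\cdots P(\phi_n)$ with $\phi_i\in C(\Theta)$. Polynomials are dense in $C(\mathscr P)$ by the Stone–Weierstrass theorem.

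For continuous $\phi$, the map $P\mapsto\int\phi(\theta)k(\cdot,\theta)\,dP(\theta)$ is continuous into $L_1$, as one sees with a partition of unity. The ratios $k(\cdot,\theta)/f_P$ lie between $1/R$ and $R$, so they are continuous in $(\theta,P)$ in every $L_q(f)$. It follows that $P\mapsto E\,F(P')$ is continuous for each polynomial $F$, and that the growth rate
$$\lambda(\theta,P)=E\log r_P(\theta)$$
is jointly continuous.

## 3 Convergence properties

The sampling noise does not decrease with $m$, so we describe the iterates through
$$\pi_m=\frac1m\sum_{j=0}^{m-1}\delta_{P_j}.$$
This is the distribution of the output when a given run is stopped at a uniformly chosen time. Let $\mathcal S$ be the set of stationary laws $\pi$ of (3) such that
$$\int\lambda(\theta,P)\,d\pi(P)\le0\quad\text{for every }\theta\in\Theta.\tag{5}$$
This is a non-invasion condition of the kind used by Hofbauer and Imhof (2009, Theorem 2.2) and Schreiber et al. (2011).

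**Lemma 3.1.** *Almost surely, every weak limit point of $(\pi_m)$ belongs to $\mathcal S$.*

*Proof.* For a polynomial $F$, the variables $F(P_{j+1})-E\{F(P_{j+1})\mid P_j\}$ are bounded martingale differences, so their averages tend to zero almost surely. Applying this to a countable dense set of polynomials, and using the continuity noted above, shows that all limit points are stationary.

Next, let $O$ be a ball from a countable base of $\Theta$, and put $\nu=P_0(\cdot\mid O)$. Jensen's inequality gives
$$\sum_{j<m}\int\log r_{P_j}\,d\nu\le\log\frac{P_m(O)}{P_0(O)}\le-\log P_0(O).$$
The summands have bounded second moments, since $|\log r_P|\le\sum_i\log R(X_i)$. By the martingale strong law, every limit point $\pi$ therefore satisfies $\iint\lambda\,d\nu\,d\pi\le0$. Shrinking $O$ to a point gives (5). ∎

Consequently, a statement which holds uniformly over $\mathcal S$ describes almost every run, from every $P_0$ with full support.

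## 4 Dirichlet process limit

Fix $N\ge2$ and a positive background density $g$, and suppose that
$$k(x,\theta)=g(x)\{1+\epsilon a_\theta(x)\},\qquad f(x)=g(x)\{1+\epsilon b(x)\},\qquad 0<\epsilon\le\tfrac14.\tag{6}$$
Let $H$ be the space of mean-zero functions in $L_2(g)$, with inner product $\langle\cdot,\cdot\rangle$. We assume that $a_\theta,b\in H$ are bounded by one in absolute value, that $\theta\mapsto a_\theta$ is continuous in $H$, and that $P\mapsto a_P=\int a_\theta\,dP(\theta)$ is one-to-one.

After rescaling $\epsilon$, this covers mixtures $(1-\epsilon)g+\epsilon k_0$ in which $k_0$ is an identifiable, $L_1$-continuous kernel with $k_0/g$ bounded. Equation (1) need not have a solution.

Put $\kappa=N-1$ and
$$V(P)=\int\|a_\theta-a_P\|^2\,dP(\theta),\qquad J(P)=N\|a_P-b\|^2+V(P).$$
The function $J(P)-\kappa\|a_P\|^2$ is affine. Hence $J$ is strictly convex, as well as continuous, and has a unique minimizer $Q$. Write $\mathrm{DP}(\alpha)$ for the law of the Dirichlet process with parameter measure $\alpha$.

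**Theorem 4.1.** *For each $\epsilon$, let $\pi^\epsilon$ be any member of the set $\mathcal S$ for model (6). Then*
$$\pi^\epsilon\to\mathrm{DP}\{2(N-1)Q\}\quad\text{weakly as }\epsilon\to0.$$
*Hence, if $d$ metrizes weak convergence, there are constants $\eta(\epsilon)\to0$ such that, for every $P_0$ with full support,*
$$\limsup_{m\to\infty}d\big(\pi_m,\mathrm{DP}\{2(N-1)Q\}\big)\le\eta(\epsilon)\quad\text{almost surely.}$$

The proof compares two inequalities. Condition (5) bounds the fluctuations of $a_P$ from above, and a time reversal argument bounds them from below. The bounds coincide, which forces an integration by parts formula characterizing the Dirichlet process.

Fix a weak limit point $\pi$ of $(\pi^\epsilon)$, and write $E_\pi$ for expectation over $P\sim\pi$. Choose an orthonormal basis $(e_j)$ of $H$ consisting of bounded functions. Set $\alpha_j(\theta)=\langle a_\theta,e_j\rangle$, so that $\sum_j\alpha_j^2\le1$, and define
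$$\beta(P)=\kappa(a_Q-a_P),\qquad\beta_j=\langle\beta,e_j\rangle.$$

Under (6),
$$r_P(\theta)-1=\frac\epsilon N\sum_i\frac{a_\theta(X_i)-a_P(X_i)}{1+\epsilon a_P(X_i)},$$
which is at most $3\epsilon$ in absolute value. Let $\tau=\epsilon^2/N$, and introduce the mean-zero variables $U_j=\epsilon N^{-1}\sum_i\{e_j(X_i)-\epsilon\langle b,e_j\rangle\}$. Direct expansion gives, uniformly in $\theta,\theta'$ and $P$,
$$\begin{aligned}
E\{r_P(\theta)-1\}&=\tau N\langle a_\theta-a_P,\,b-a_P\rangle+O(\epsilon^3),\\
E[\{r_P(\theta)-1\}\{r_P(\theta')-1\}]&=\tau\langle a_\theta-a_P,\,a_{\theta'}-a_P\rangle+O(\epsilon^3),\\
E[\{r_P(\theta)-1\}U_j]&=\tau\langle a_\theta-a_P,\,e_j\rangle+O(\epsilon^3),\\
E(U_jU_l)&=\tau\delta_{jl}+O(\epsilon^3).
\end{aligned}\tag{7}$$

**Lemma 4.1.** $2E_\pi\|\beta\|^2\le\kappa E_\pi V$.

*Proof.* By (7), $\lambda/\tau$ converges uniformly to
$$\lambda_0(\theta,P)=N\langle a_\theta-a_P,b-a_P\rangle-\tfrac12\|a_\theta-a_P\|^2.$$
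So (5) gives $E_\pi\lambda_0(\theta,P)\le0$ for all $\theta$. Expanding the squares,
$$2\int\lambda_0(\theta,P)\,dQ(\theta)=J(P)-J(Q)+\kappa\|a_P-a_Q\|^2-V(P).$$
The quadratic $t\mapsto J\{(1-t)Q+tP\}$ has leading coefficient $\kappa\|a_P-a_Q\|^2$ and non-negative slope at zero. Thus $J(P)-J(Q)\ge\kappa\|a_P-a_Q\|^2$. Taking expectations gives $2\kappa E_\pi\|a_P-a_Q\|^2\le E_\pi V$, which is the claim. ∎

**Lemma 4.2.** *There is a continuous stationary $\mathscr P$-valued process $(\mu_s)_{s\ge0}$ with marginal law $\pi$, adapted to a filtration in which $W_1,W_2,\dots$ are independent Brownian motions, such that for $\phi\in C(\Theta)$,*
$$d\mu_s(\phi)=\sum_j\mathrm{Cov}_{\mu_s}(\phi,\alpha_j)\{dW_j(s)+N\langle b-a_{\mu_s},e_j\rangle\,ds\}.\tag{8}$$
*Moreover, let $Y_j(s)=W_j(s)+\int_0^s\beta_j(\mu_t)\,dt$. For each $s$, the measure $\mu_s$ is almost surely a measurable function of $\mu_0$ and $Y(s)=(Y_j(s))_j$.*

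*Proof.* Start (3) from $\pi^\epsilon$, give each step duration $\tau$, record also the partial sums of each $U_j$, and interpolate linearly. The increments of $P(\phi)$ and of these sums are $O(\epsilon)$, with conditional means and variances $O(\tau)$. By Burkholder's inequality, their increments over a time $t\le1$ have fourth moments $O(t^2)$. Using a countable dense set of $\phi$, we get tightness in the space of continuous paths.

Let $(\mu,W)$ be a limit along a subsequence on which $\pi^\epsilon\to\pi$. Then $\mu$ is stationary with marginal $\pi$. The coefficients in (7) are continuous in $P$, so the martingale identities they imply pass to the limit. Thus the $W_j$ are continuous martingales, and so is the process $M^\phi$ obtained by subtracting the drift in (8) from $\mu_s(\phi)-\mu_0(\phi)$. Their brackets are
$$d[W_j,W_l]=\delta_{jl}\,ds,\qquad d[M^\phi,W_j]=\mathrm{Cov}_{\mu_s}(\phi,\alpha_j)\,ds,\qquad d[M^\phi]=\sum_j\mathrm{Cov}_{\mu_s}(\phi,\alpha_j)^2\,ds.$$
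Lévy's theorem identifies the $W_j$. The martingale $M^\phi-\sum_j\int\mathrm{Cov}_{\mu}(\phi,\alpha_j)\,dW_j$ has zero bracket, which proves (8) for the dense set. Uniform approximation extends it to all $\phi$.

For the last claim, set $Z_j(s)=Y_j(s)+s\langle Nb-\kappa a_Q,e_j\rangle$. The term in braces in (8) is then $dZ_j-\mu_s(\alpha_j)\,ds$. The drift of $Z$ is bounded in $H$, so on a finite time interval Girsanov's theorem gives an equivalent measure under which the $Z_j$ are independent Brownian motions. Work under this measure.

Let $\mathcal E$ be the stochastic exponential of $\sum_j\int\mu(\alpha_j)\,dZ_j$, which satisfies $E\mathcal E_s^2\le e^s$. By Itô's formula, $\rho_s=\mathcal E_s\mu_s$ solves the linear equation familiar from filtering,
$$d\rho_s(\phi)=\sum_j\rho_s(\phi\alpha_j)\,dZ_j(s).$$
Iterating this equation $n$ times leaves a remainder with second moment at most $\|\phi\|_\infty^2e^ss^n/n!$, because $\sum_j\alpha_j^2\le1$. Hence $\rho_s(\phi)$ is an orthogonal series of iterated integrals of $Z_{j_1},\dots,Z_{j_n}$, with coefficients $\mu_0(\phi\alpha_{j_1}\cdots\alpha_{j_n})$.

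These coefficients are symmetric in the indices. The sum of the iterated integrals over the distinct rearrangements of $(j_1,\dots,j_n)$ is a product of Hermite polynomials in the $Z_j(s)$. So $\rho_s(\phi)$, and with it $\mu_s(\phi)=\rho_s(\phi)/\rho_s(1)$, is a function of $\mu_0$ and $Z(s)$. ∎

For a polynomial $F$ and continuous $\phi$, define
$$\partial_\phi F(P)=\frac d{dt}F\big\{e^{t\phi}P/P(e^{t\phi})\big\}\Big|_{t=0},\qquad\partial_j=\partial_{\alpha_j}.$$
This obeys the product rule, and $\partial_\phi P(\psi)=\mathrm{Cov}_P(\psi,\phi)$. By (8), $F(\mu_s)$ has bounded drift and $d[F(\mu),W_j]=\partial_jF(\mu_s)\,ds$.

The next lemma is in the spirit of the Fisher information bound of Bogachev and Röckner (1995). Its proof uses entropy and time reversal, an idea from Föllmer (1986).

**Lemma 4.3.** *Let $w=\sum_{j\le q}F_je_j$, where the $F_j$ are polynomials, and put $\operatorname{div}w=\sum_{j\le q}\partial_jF_j$. Then*
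$$E_\pi\operatorname{div}w\le\tfrac12E_\pi\|w-\beta\|^2+\tfrac14E_\pi\|w+\beta\|^2.$$

*Proof.* Fix $\delta>0$ and $n$. For $1\le i\le n$ put
$$w_i=w(\mu_{i\delta}),\qquad\Delta_i=Y(i\delta)-Y((i-1)\delta),\qquad\xi_i=\langle w_i,\Delta_i-Y(i\delta)/i\rangle-\tfrac\delta2\|w_i\|^2,$$
where the inner product is a finite sum. Define a probability measure $\mathbb W$ by the density
$$\exp\Big\{-\sum_j\int_0^{n\delta}\beta_j(\mu_s)\,dW_j(s)-\tfrac12\int_0^{n\delta}\|\beta(\mu_s)\|^2ds\Big\}.$$
Under $\mathbb W$, the $Y_j$ are independent Brownian motions, independent of $\mu_0$.

Let $\mathcal G_i$ be the completed $\sigma$-field generated by $\mu_0$ and $Y(l\delta)$, $i\le l\le n$. By Lemma 4.2, $w_i$ and $\xi_{i+1},\dots,\xi_n$ are $\mathcal G_i$-measurable. Under $\mathbb W$, given $\mathcal G_i$, the coordinates of $\Delta_i$ are independent normals with means $Y_j(i\delta)/i$ and variance $\delta(1-1/i)$. Therefore $E_{\mathbb W}(e^{\xi_i}\mid\mathcal G_i)\le1$.

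Conditioning in turn on $\mathcal G_1,\dots,\mathcal G_n$ gives $E_{\mathbb W}\exp(\sum_i\xi_i)\le1$. Jensen's inequality under the original measure now yields
$$\sum_{i=1}^nE\xi_i\le\tfrac12n\delta\,E_\pi\|\beta\|^2.\tag{9}$$

We evaluate the left-hand side. Itô's product rule and stationarity give, uniformly in $i$,
$$E\langle w_i,\Delta_i\rangle=\delta\,E_\pi\{\langle w,\beta\rangle+\operatorname{div}w\}+O(\delta^{3/2}).$$
Also, $W_j(s)/s\to0$ in $L_2$. So stationarity and the mean ergodic theorem give, as $s\to\infty$,
$$E\langle w(\mu_s),Y(s)/s\rangle=E\Big\langle\frac1s\int_0^sw(\mu_t)\,dt,\ \beta(\mu_0)\Big\rangle+o(1)\to E\langle\bar w,\bar\beta\rangle.$$
Here $\bar w$ and $\bar\beta$ are the conditional expectations of $w(\mu_0)$ and $\beta(\mu_0)$ given the shift-invariant $\sigma$-field. The limit is at most $\frac14E\|\bar w+\bar\beta\|^2\le\frac14E_\pi\|w+\beta\|^2$.

Divide (9) by $n\delta$, let $n\to\infty$, and then let $\delta\to0$. The result is
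$$E_\pi\{\langle w,\beta\rangle+\operatorname{div}w-\tfrac12\|w\|^2\}-\tfrac14E_\pi\|w+\beta\|^2\le\tfrac12E_\pi\|\beta\|^2,$$
which rearranges to the claim. ∎

*Proof of Theorem 4.1.* Fix $j$, a polynomial $F$ and a real $t$. Apply Lemma 4.3 to
$$w=-\sum_{l\le q}\beta_le_l+tFe_j,$$
whose divergence is $\kappa\sum_{l\le q}\mathrm{Var}_P(\alpha_l)+t\,\partial_jF$. As $q\to\infty$, bounded convergence gives
$$\kappa E_\pi V+tE_\pi\partial_jF\le2E_\pi\|\beta\|^2-2tE_\pi(F\beta_j)+\tfrac34t^2E_\pi F^2.$$
By Lemma 4.1, it follows that $tE_\pi(\partial_jF+2F\beta_j)\le\frac34t^2E_\pi F^2$ for all real $t$. The coefficient of $t$ must vanish. With $c=2\kappa$, this says that
$$E_\pi\partial_\phi F=c\,E_\pi\big[F(P)\{P(\phi)-Q(\phi)\}\big]\tag{10}$$
for $\phi=\alpha_j$. The identity is trivial for constant $\phi$.

A signed measure which annihilates $1$ and every $\alpha_j$ is a multiple of a difference of two probability measures with the same $a_P$, and so is zero. Hence these functions span a dense subspace of $C(\Theta)$, and (10) holds for all continuous $\phi$.

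Now take $F=\prod_{i\le n}P(\phi_i)$, with $n\ge0$. Then (10) becomes
$$(c+n)\,E_\pi\{F\,P(\phi)\}=c\,Q(\phi)\,E_\pi F+\sum_{i\le n}E_\pi\Big\{P(\phi_i\phi)\prod_{l\ne i}P(\phi_l)\Big\}.$$
In other words, if $P\sim\pi$ and $\theta_1,\theta_2,\dots$ are i.i.d. from $P$, the conditional law of $\theta_{n+1}$ given $\theta_1,\dots,\theta_n$ is $(cQ+\sum_{i\le n}\delta_{\theta_i})/(c+n)$. The de Finetti measure of this sequence is $\mathrm{DP}(cQ)$ (Blackwell and MacQueen, 1973), so $\pi=\mathrm{DP}(cQ)$.

Compactness gives the first assertion. Since $\pi^\epsilon$ was arbitrary, $\eta(\epsilon)=\sup_{\pi'\in\mathcal S}d\{\pi',\mathrm{DP}(cQ)\}$ tends to zero, and Lemma 3.1 gives the second. ∎

Identity (10) is an infinitesimal form of the known quasi-invariance of the Dirichlet process under exponential tilting; see Handa (2001).

The total mass $2(N-1)$ does not depend on the kernel, but the center $Q$ does. For two explicit cases, suppose that (1) has a solution $P^*$ with density $p$, so that $b=a_{P^*}$.

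The first is deconvolution on a circle of unit length. Let $g=1$ and $a_\theta(x)=h(x-\theta)$, where $h$ has mean zero and no other vanishing Fourier coefficient. Since $\|a_\theta\|$ is constant, $J(P)$ equals $\kappa\|a_P-Nb/\kappa\|^2$ plus a constant. If $p\ge1/N$, the minimizer has density $(Np-1)/(N-1)$, and the limit is
$$\mathrm{DP}\big[\,2\{Np(\theta)-1\}\,d\theta\,\big].$$
This holds even if the algorithm is started at the exact solution.

The second is a current status kernel. Let $\Theta=[0,1]$, $\mathbb X=[-1,1]$, $g=\frac12$ and $a_\theta(x)=\operatorname{sign}(x)\,1(\theta\le|x|)$. In terms of the distribution functions $G$ of $P$ and $G^*$ of $P^*$,
$$J(P)=\int_0^1\{N(G-G^*)^2+G(1-G)\}\,dx.$$
The integrand is minimized by $(2NG^*-1)/(2N-2)$, truncated to $[0,1]$. So the parameter measure is $2Np(\theta)\,d\theta$, restricted to the interval between the $1/(2N)$ and $1-1/(2N)$ quantiles of $p$. In the limit, the algorithm discards mass $1/(2N)$ from each tail.

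The theorem also extends to the predictive recursion of Newton (2002) with a constant weight $\gamma\in(0,1)$, for which $r_P=1-\gamma+\gamma k(X,\cdot)/f_P(X)$. Take $\tau=\gamma^2\epsilon^2$ and $U_j=\gamma\epsilon\{e_j(X)-\epsilon\langle b,e_j\rangle\}$. Then Lemma 3.1 is unchanged and (7) holds with $1/\gamma$ in place of $N$. Nothing after (7) requires $N$ to be an integer, so the limit is a Dirichlet process with total mass $2(1-\gamma)/\gamma$.

## 5 Accuracy for a fixed kernel

We now drop (6), and assume that (1) has exactly one solution $P^*\in\mathscr P$. In this section inner products are in $L_2(f)$, and $l_\theta=k(\cdot,\theta)/f$, $l_P=f_P/f$.

The operator $\phi\mapsto\int\phi(\theta)(l_\theta-1)\,dP^*(\theta)$, from $L_2(P^*)$ to $L_2(f)$, is Hilbert–Schmidt by (4). Let $(\sigma_j,u_j,v_j)$ be its singular system, with $\sigma_j>0$. It is a centered conditional expectation, so $\sigma_j\le1$. We use the continuous versions $v_j(\theta)=\sigma_j^{-1}\langle l_\theta-1,u_j\rangle$, which satisfy $P^*(v_j)=0$. Fit is measured by the continuous function
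$$\chi(P)=\int\frac{(f-f_P)^2}{f_P}\,dx.$$

**Theorem 5.1.** *For each $N$, let $P$ be drawn from any member of $\mathcal S$. As $N\to\infty$, the variables $\sqrt N\,P(v_j)$ converge, in finite-dimensional distributions, to independent centered normals with variances $1/(2-\sigma_j^2)$. Moreover,*
$$N\,E\chi(P)\to C^*=\sum_j\frac{\sigma_j^2}{2-\sigma_j^2}.$$
*Hence, almost surely, the upper and lower limits of $m^{-1}\sum_{j<m}\chi(P_j)$ as $m\to\infty$ are both $\{C^*+o(1)\}/N$.*

*Proof.* We begin with an upper bound. Let $\bar r_P(\theta)=Er_P(\theta)$, which is bounded away from zero and infinity by (4), and put $\Phi(P)=\int\log\bar r_P\,dP^*$. As in Chae et al. (2017), Jensen's inequality gives $\Phi(P)\ge\int f\log(f/f_P)\,dx$. So the continuous function $\Phi$ is non-negative and vanishes only at $P^*$.

Uniformly in $(\theta,P)$, we have $E|r_P-\bar r_P|^6=O(N^{-3})$ and $Er_P^{-6}\le\int R^6f\,dx$. Taylor's theorem and the Cauchy–Schwarz inequality then give
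$$\lambda(\theta,P)=\log\bar r_P(\theta)-\frac{\mathrm{Var}_f(l_\theta/l_P)}{2N\,\bar r_P(\theta)^2}+O(N^{-3/2}).$$
Integrating (5) against $P^*$ shows first that $E\Phi(P)=O(1/N)$, so $P\to P^*$ in probability. Since $\int\mathrm{Var}_f(l_\theta)\,dP^*=\sum_j\sigma_j^2$, the same inequality then shows that
$$\limsup_N N\,E\Phi(P)\le\tfrac12\sum_j\sigma_j^2.\tag{11}$$

Next we expand $\Phi$. Put $\omega=\sqrt N(l_P-1)/\sqrt{l_P}$ and $\omega_j=\langle\omega,u_j\rangle$, so that $\|\omega\|^2=N\chi(P)$. Whenever $\int hf_P\,dx=0$,
$$\sqrt N\int hf\,dx=-\langle h\sqrt{l_P},\omega\rangle.\tag{12}$$
With $h=l_\theta/l_P-1$, this gives $\sqrt N\{\bar r_P(\theta)-1\}=-\langle l_\theta-1,\omega\rangle+o(1)\|\omega\|$. Here $o(1)$ refers to $P\to P^*$ and is uniform in $\theta$ and $N$. Also $\int(\bar r_P-1)\,dP^*=\chi(P)$, and $\bar r_P\to1$ uniformly. Expanding the logarithm,
$$N\Phi(P)=B(\omega)+o(1)\|\omega\|^2,\qquad B(\omega)=\|\omega\|^2-\tfrac12\sum_j\sigma_j^2\omega_j^2\ge\tfrac12\|\omega\|^2.\tag{13}$$
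Thus $\chi$ is at most a constant multiple of $\Phi$ near $P^*$, and by compactness on all of $\mathscr P$. In particular, $E\|\omega\|^2$ is bounded.

Now let $z_j=\sqrt NP(v_j)$. Since $|u_j|$ is at most a multiple of $R$,
$$z_j=\sigma_j^{-1}\langle\omega,u_j\sqrt{l_P}\rangle=\omega_j/\sigma_j+o_p(1).$$
One step of (3) adds $N^{-1/2}\sum_ih_P(X_i)$ to $z_j$, where $h_P=\int v_j(\theta)(l_\theta/l_P-1)\,dP(\theta)$. As $P\to P^*$, $h_P\to\sigma_ju_j$ in every $L_q(f)$. The sample is independent of $P$, so centering the sum and using (12) gives
$$z_j'=(1-\sigma_j^2)z_j+\sigma_jN^{-1/2}\sum_iu_j(X_i)+o_p(1).$$
The vector $(z_1,\dots,z_q)$ is tight and has the same law as its update. Each of its limit laws is therefore stationary for the autoregression $z_j'=(1-\sigma_j^2)z_j+\sigma_j\zeta_j$, with independent standard normal $\zeta_j$. This autoregression has a unique stationary law, which is the one stated.

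It remains to show that rare excursions and high frequencies contribute nothing to $N\,E\chi$. Let $A_q=\sum_{j\le q}(1-\sigma_j^2/2)\omega_j^2$, which converges in law to $\frac12\sum_{j\le q}\sigma_j^2\zeta_j^2$. By (13), $N\Phi\ge A_q+o_p(1)$ for each $q$. So, with $A=\frac12\sum_j\sigma_j^2\zeta_j^2$ and any $T>0$,
$$\liminf_NE\min(N\Phi,T)\ge E\min(A,T).$$
But $EA$ is exactly the bound in (11). Subtracting gives $\limsup_NE(N\Phi-T)^+\le E(A-T)^+$. Hence $N\Phi$, and so also $\|\omega\|^2$, is uniformly integrable.

It follows that $E\omega_j^2\to\sigma_j^2/(2-\sigma_j^2)$ and $EB(\omega)=N\,E\Phi+o(1)$. Therefore
$$\limsup_NE\Big(\|\omega\|^2-\sum_{j\le q}\omega_j^2\Big)\le2\limsup_NE\{B(\omega)-A_q\}\le\sum_{j>q}\sigma_j^2.$$
Letting $q$ increase proves that $N\,E\chi\to C^*$. The last assertion follows from Lemma 3.1. ∎

Autoregressive limits are familiar for parametric stochastic EM algorithms (Nielsen, 2000). Here the contraction factors $1-\sigma_j^2$ can approach one, and the exact bound (11) takes the place of uniform contraction.

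Each coordinate $P(v_j)$ has asymptotic variance between $1/(2N)$ and $1/N$, however ill-posed the equation. By comparison, the estimator $\sigma_j^{-1}N^{-1}\sum_iu_j(X_i)$, based on a single sample, has variance $1/(N\sigma_j^2)$.

## 6 Exponential family kernels

The accuracy in Theorem 5.1 does not mean that the iterates look like the density of $P^*$. Let $\Theta$ and $\mathbb X=[x_0,x_1]$ be compact intervals, and let $k(x,\theta)=g(x)e^{\theta x-\psi(\theta)}$, with $g$ a positive density. This includes the truncated normal location kernel. Let $f$ be any density on $\mathbb X$.

**Theorem 6.1.** *For each $N$ there are constants $M<\infty$ and $c>0$ with the following property. Almost surely, there are sets $S_m\subset\mathbb R$ of at most $M$ points such that, for each $\delta\in(0,1)$ and all large $m$,*
$$P_m\{\theta:\operatorname{dist}(\theta,S_m)\ge\delta\}\le\exp(-c\,\delta^Mm).$$

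*Proof.* Consider the strip of complex $z$ with $|\operatorname{Im}z|\max(|x_0|,|x_1|)<\pi/3$. There $\operatorname{Re}e^{zx}\ge\frac12|e^{zx}|$ for all $x\in\mathbb X$. Also, $g/f_P$ lies between two positive constants $1/C$ and $C$. Hence $\log r_P$ extends analytically to the strip, with local bounds that do not depend on $P$ or the sample. The same bounds hold for
$$L_m=\frac1m\sum_{j<m}\log r_{P_j}.$$

For real $\theta>0$,
$$\log r_P(\theta)\le\log C+\theta\max_iX_i-\psi(\theta).$$
As $\theta\to\infty$, $\psi(\theta)/\theta\to x_1>E\max_iX_i$. By the strong law, there is a fixed $\theta_1$, possibly outside $\Theta$, such that almost surely $L_m(\theta_1)\le-1$ for all large $m$.

The analytic functions which obey the local bounds and satisfy $|L(\theta_1)|\ge1$ form a compact family that excludes zero. Fix a bounded complex neighborhood $O$ of $\Theta$ whose closure lies in the strip. By Hurwitz's theorem, members of the family have at most some fixed number $M$ of zeros $z_i$ in $O$, counted with multiplicity. We claim that, for a fixed $c>0$,
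$$|L(\theta)|\ge c\prod_i|\theta-z_i|,\qquad\theta\in\Theta.\tag{14}$$
Indeed, any sequence in the family has a subsequence along which both the functions and their zeros converge. The quotients $L(z)/\prod_i(z-z_i)$ then converge locally uniformly, by the maximum principle. Their limit is not identically zero, so by Hurwitz's theorem it has no zero in $O$. This proves (14).

Finally, the $L_m$ are uniformly Lipschitz on $\Theta$, $\int e^{mL_m}dP_0=1$, and $P_0$ has full support. Hence $\limsup_m\max_\Theta L_m\le0$. Let $S_m$ consist of the real parts of the zeros of $L_m$ in $O$. For large $m$, (14) forces $L_m\le-c\delta^M$ at distance at least $\delta$ from $S_m$. Since $dP_m=e^{mL_m}dP_0$, the claim follows. ∎

## 7 Conclusion

Renewing a Monte Carlo sample of fixed size changes what the EM algorithm computes. For a weak signal, the long-run output is approximately a draw from a Dirichlet process with total mass $2(N-1)$, centered at a penalized solution of the equation. For a fixed kernel, the long-run error is asymptotic to $C^*/N$, even when the iterates concentrate on a bounded number of points.

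Several questions remain. Theorems 4.1 and 5.1 describe averages over iterations, and we have not proved convergence of the law of $P_m$ itself. We have not determined how the number of points in Theorem 6.1 grows with $N$. Our assumptions also exclude the first passage time equation of Chae et al. (2017), for which $\Theta$ is unbounded.
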